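# Admissible estimation in a simple linear regression model with replicated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the admissibility of slope estimators under squared error in a normal functional regression model whose independent variable is measured repeatedly with error. The method of moments, least squares on the replicate means, and least squares on the unaveraged replicates belong to one family, indexed by the weight $c$ of the within-unit sum of squares. A member is shown to be admissible if and only if $c\ge1$, so the boundary is the unaveraged regression. More generally, we determine all admissible linear equivariant estimators that enlarge the unaveraged estimate when the replicates agree closely. It follows that a sequence of admissible linear equivariant estimators is consistent for at most two signal-to-noise ratios, and that first-order bias correction is compatible with admissibility in this class while second-order correction is not.

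*AMS 2020 subject classifications:* Primary 62C15; secondary 62F10, 62J05.

*Key words and phrases:* Admissibility, attenuation, Blyth's method, errors-in-variables model, Gegenbauer polynomial, repeated measurement.

## 1 Introduction

Measurement error in an independent variable biases the least squares (LS) slope toward zero, and the correction of this attenuation has a long history; see Fuller (1987). Exact decision-theoretic results have mostly been obtained in neighbouring problems. In linear calibration, Hoadley (1970) gave a Bayesian derivation of the inverse regression estimator. Kubokawa and Robert (1994) proved that it is admissible and that the classical estimator is not. In the control problem, Zaman (1981) obtained a complete class theorem, and Berger, Berliner and Zaman (1982) gave conditions for admissibility and inadmissibility. Andrews and Mikusheva (2026) recently proved the inadmissibility of two-stage least squares with known covariance.

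Tsukuma (2018) developed a finite-sample theory for the model
$$
Y_i=\alpha_0+\beta\gamma_i+\delta_i,\qquad X_{ij}=\gamma_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r. \tag{1.1}
$$
Here the $\gamma_i$ are unknown constants, not all equal, and the errors $\delta_i\sim\mathcal N(0,\tau^2)$ and $\varepsilon_{ij}\sim\mathcal N(0,\sigma_x^2)$ are independent with unknown variances. Within a class of estimators linear in the $Y_i$, he constructed bias corrections of increasing order and truncations that lower the mean square error (MSE). He also found a family of admissible Bayes estimators, which lie outside that class because they depend on the grand means.

We ask whether averaging the replicates is compatible with admissibility at all. Put $S=r^{-1}\sum_{i,j}(X_{ij}-\overline X_i)^2$ and
$$
\hat\beta^{(c)}=\frac{\sum_i(\overline X_i-\overline X)(Y_i-\overline Y)}{\sum_i(\overline X_i-\overline X)^2+cS}. \tag{1.2}
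$$
The value $c=0$ gives the LS estimator based on the means $\overline X_i$, and a negative value gives the method of moments estimator. The value $c=1$ gives the *pooled* estimator $\hat\beta^P$, which fits a line to all $nr$ points $(X_{ij},Y_i)$ and is the most attenuated of the three.

For $n\ge3$ and $r\ge2$, we prove that $\hat\beta^{(c)}$ is admissible exactly when $c\ge1$. Truncation cannot establish this, because for $1/(nr-3)\le c<1$ no member of Tsukuma's class improves on $\hat\beta^{(c)}$. Our improvements are nonlinear in the responses and use spherical harmonics of high degree. The same argument, together with a converse, determines the admissible members of the part of the class that contains the usual estimators (Theorem 4.2).

Section 2 gives the canonical form and two lemmas. Section 3 derives a necessary condition for admissibility. Section 4 proves the converse and settles the family (1.2). Section 5 draws the consequences for consistency and bias, and Section 6 contains remarks.

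## 2 Formulation of the problem

### 2.1 Canonical model

Assume throughout that $n\ge3$ and $r\ge2$. Write
$$
p=n-1,\quad m=n(r-1),\quad N=p+m,\quad a=N/2-1,\quad b=p/2,\quad \sigma^2=\sigma_x^2/r .
$$
Then $m\ge3$ and $1\le b<a\le m$. As in Tsukuma (2018), we rotate $(Y_i)$ and $(\overline X_i)$ by an orthogonal matrix with constant first row. This gives the independent and jointly sufficient statistics
$$
\begin{aligned}
Z_0&\sim\mathcal N(\alpha+\beta\theta,\tau^2),& Z&\sim\mathcal N_p(\beta\xi,\tau^2I_p),\\
U_0&\sim\mathcal N(\theta,\sigma^2),& U&\sim\mathcal N_p(\xi,\sigma^2I_p),& S&\sim\sigma^2\chi^2_m .
\end{aligned} \tag{2.1}
$$
All parameters are unknown, and $\xi\neq0$. An estimator is *admissible* if no measurable function of these five statistics has an MSE that is nowhere larger and somewhere smaller.

We put $\lambda=\|\xi\|^2/(2\sigma^2)$ and let $K$ be a Poisson variable with mean $\lambda$. The symbol $(x)_k$ denotes the rising factorial.

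### 2.2 Linear equivariant estimators

Let $R^2=\|U\|^2+S$ and $V=\|U\|^2/R^2$. Then $\hat\beta^P=U^tZ/R^2$. For measurable $q$ on $(0,1)$, define
$$
\hat\beta_q=q(V)\hat\beta^P. \tag{2.2}
$$
These are the estimators based on $(Z,U,S)$ that are linear in $Z$, orthogonally invariant and scale equivariant. They form Tsukuma's class $\psi(V)U^tZ/\|U\|^2$, with $\psi(v)=vq(v)$. The estimator (1.2) has $1/q(v)=c+(1-c)v$.

Let
$$
v_*(q)=\operatorname{ess\,sup}\{v:q(v)>1\},
$$
with $v_*(q)=0$ if the set is null. Thus $v_*(q)=1$ means that $\hat\beta_q$ enlarges the pooled estimate at values of $V$ arbitrarily near one. This holds for the LS estimator and its usual corrections.

The following functions will describe the admissible estimators. For a finite measure $\pi$ on $[0,\infty)$, put
$$
q_\pi(v)=\frac{N-2}{1+\int M(tv)\,\pi(dt)},\qquad M(x)=\sum_{k=0}^\infty\frac{(a)_k}{(b)_k}\frac{x^k}{k!}. \tag{2.3}
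$$

### 2.3 Two lemmas

Let $f$ be the $\mathrm{Beta}(b,m/2)$ density, let $\nu(dv)=vf(v)\,dv$, and set
$$
\langle h\rangle_k=\frac1{N-2}\frac{(a)_k}{(b)_k}\int_0^1h(v)v^k\,\nu(dv).
$$

**Lemma 2.1.** *Let $\sigma=\tau=1$ and $\mu=\beta\|\xi\|$. For $h\ge0$ or $h\in L^1(\nu)$,*
$$
E[h(V)V/R^2]=E\langle h\rangle_K=\frac{e^{-\lambda}}{N-2}\int h(v)M(\lambda v)\,\nu(dv). \tag{2.4}
$$
*The MSE of $\hat\beta_q$ is finite everywhere if $q\in L^2(\nu)$, and infinite everywhere otherwise. For $q,d\in L^2(\nu)$,*
$$
E[\hat\beta_q]=\beta Q_\lambda(q),\qquad Q_\lambda(q)=2\lambda E\Big[\frac{N+2K-2}{p+2K}\langle q\rangle_K\Big], \tag{2.5}
$$
*and $E[(\hat\beta_q-\beta)\hat\beta_d]=A(\lambda)+\mu^2B(\lambda)$, where*
$$
A(\lambda)=E\langle qd\rangle_K,\qquad B(\lambda)=E\Big[\frac{(1+2K)\langle qd\rangle_K-(N+2K-2)\langle d\rangle_K}{p+2K}\Big]. \tag{2.6}
$$

**Proof.** The law of $(R^2,V)$ is a Poisson mixture of independent pairs $(\chi^2_{N+2k},V_k)$ with $V_k\sim\mathrm{Beta}(b+k,m/2)$. Since $\langle h\rangle_k=E[V_kh(V_k)]/(N+2k-2)$, we get (2.4). In this notation, Lemma 2.1 of Tsukuma (2018) states that
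$$
E\Big[h(V)\frac{U^t\xi}{R^2}\Big]=Q_\lambda(h),\qquad E\Big[h(V)\frac{(U^t\xi)^2}{R^4}\Big]=2\lambda E\Big[\frac{1+2K}{p+2K}\langle h\rangle_K\Big].
$$
Integrating first over $Z$ gives (2.5) and (2.6). It also shows that $E[\hat\beta_q^2]$ lies between $E\langle q^2\rangle_K$ and $(1+\mu^2)E\langle q^2\rangle_K$. ∎

**Lemma 2.2.** *If $\phi=1/q_\pi$ is finite on $(0,w)$, then $\phi^\kappa$ is convex there for every $\kappa\ge1/(b+1)$.*

**Proof.** The numbers $e_k=(a)_k/(b)_k$ satisfy $e_ke_{k+2}\ge\frac b{b+1}e_{k+1}^2$. The Cauchy–Schwarz inequality therefore gives $MM''\ge\frac b{b+1}(M')^2$. Applying it again under $\pi$ gives $\phi\phi''\ge\frac b{b+1}(\phi')^2$, which implies the assertion. ∎

## 3 Inadmissibility

### 3.1 Preliminaries

Let $C_l$ be the Gegenbauer polynomial of degree $l$ for the unit sphere in $\mathbb R^p$, normalized by $C_l(1)=1$. For $p=2$ it is the Chebyshev polynomial. It has the parity of $l$, and $|C_l|\le1$ on $[-1,1]$. Put
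$$
i_l(x)=\Gamma(b)\Big(\frac x2\Big)^{1-b}I_{l+b-1}(x)=\Gamma(b)\sum_{k=0}^\infty\frac{(x/2)^{l+2k}}{k!\,\Gamma(k+l+b)} .
$$
We use standard facts on these functions (Müller (1966); Olver et al. (2010), Chapters 10 and 18). For $W$ uniform on the sphere and unit vectors $e,e'$, the Funk–Hecke formula gives
$$
E[\exp(xW^te)\,C_l(W^te')]=i_l(x)C_l(e^te'). \tag{3.1}
$$
Also $i_l(x)/i_0(x)\to1$ as $x\to\infty$, and for $j\ge1$
$$
\begin{aligned}
(2j+p-2)\,tC_j(t)&=jC_{j-1}(t)+(j+p-2)C_{j+1}(t),\\
(2j+p-2)\,i_j'(x)&=j\,i_{j-1}(x)+(j+p-2)\,i_{j+1}(x),\\
(2j+p-2)\,i_j(x)/x&=i_{j-1}(x)-i_{j+1}(x).
\end{aligned} \tag{3.2}
$$

Let $T=U^tZ/(\|U\|\|Z\|)$ be the sample correlation. For odd $j$ and bounded $h$, define
$$
D_{j,h}=\frac{\|Z\|}{R}\sqrt V\,h(V)\,C_j(T),\qquad \kappa_j=\frac{N+j-3}{j}.
$$
For $j=1$ we have $D_{1,h}=\hat\beta_h$, and $\kappa_1=p+m-2$ is the constant in Tsukuma's truncation rules. The next lemma shows that $\kappa_j$, which decreases to one, plays the same role in degree $j$.

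**Lemma 3.1.** *Let $\sigma=\tau=1$ and $\mu=\beta\|\xi\|\ge0$. Let $j$ be odd and $h\ge0$ bounded.*

(i) *We have $0\le\beta E[D_{j,h}]\le\kappa_jE[\hat\beta^PD_{j,h}]$.*

(ii) *Suppose that $h$ vanishes on $(0,w)$ for some $w>0$. For any $\mu_0,\lambda_0>0$ there is $c_0>0$ such that*
$$
E[\hat\beta^PD_{j,h}]\ge c_0(p+\mu^2)E\langle h\rangle_K\qquad\text{for }\mu\ge\mu_0,\ \lambda\ge\lambda_0 .
$$

**Proof.** (i) Put $J_{l,k}(x)=\int_0^\infty\rho^ke^{-\rho^2/2}i_l(x\rho)\,d\rho$, and write $x=\|\xi\|\sqrt v$. Apply (3.1) to the direction of $U$ and then to that of $Z$. For $k=1,2$ and bounded $g$, this gives
$$
E[(\|Z\|/R)^kg(V)C_l(T)]=c_*\,J_{l,p-1+k}(\mu)\int_0^1 g(v)J_{l,N-1-k}(x)f(v)\,dv, \tag{3.3}
$$
where $c_*>0$ does not depend on $k$, $l$ or $g$. Denote
$$
z=\mu J_{j,p}(\mu),\qquad z_\pm=J_{j\pm1,p+1}(\mu),\qquad u_\pm=J_{j\pm1,N-3}(x).
$$
These are nonnegative, and the last line of (3.2) shows that $z_+\le z_-$ and $u_+\le u_-$.

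Integration by parts yields
$$
\frac{J_{j,N-2}(x)}x=\int_0^\infty\rho^{N-3}e^{-\rho^2/2}\Big\{(N-3)\frac{i_j(x\rho)}{x\rho}+i_j'(x\rho)\Big\}d\rho .
$$
Hence (3.2) and (3.3) give, with $c_{**}=c_*/(2j+p-2)$,
$$
\beta E[D_{j,h}]=c_{**}\int h\,z\{(N+j-3)(u_--u_+)+(2j+p-2)u_+\}\,d\nu, \tag{3.4}
$$
$$
E[\hat\beta^PD_{j,h}]=c_{**}\int h\,\{jz_-u_-+(j+p-2)z_+u_+\}\,d\nu. \tag{3.5}
$$

Next write $J_{j,p}(\mu)=\sum_kw_k\mu^{j+2k}$. The $w_k$ are positive, and with $y=2k+2$,
$$
\frac{(j+2k+2)w_{k+1}}{w_k}=\frac{(y+j)(y+j+p-1)}{y(y+2j+p-2)}\ge1,
$$
because the numerator exceeds the denominator by $y+j(j+p-1)$. Thus $\mu J_{j,p}(\mu)\le J_{j,p}'(\mu)$, which by (3.2) reads
$$
(2j+p-2)z\le jz_-+(j+p-2)z_+ .
$$
In particular $z\le z_-$. The factor multiplying $h$ in (3.4) is therefore at most
$$
\kappa_j\,jz_-(u_--u_+)+\{jz_-+(j+p-2)z_+\}u_+\le\kappa_j\{jz_-u_-+(j+p-2)z_+u_+\},
$$
where we used $\kappa_j\ge1$. Comparison with (3.5) proves (i).

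(ii) By (2.4) and (3.3),
$$
(p+\mu^2)E\langle h\rangle_K=c_*J_{0,p+1}(\mu)\int hJ_{0,N-3}(x)\,d\nu .
$$
In view of the first term in (3.5), it is enough to bound $J_{l,k}/J_{0,k}$ away from zero on $[x_0,\infty)$, for each $x_0>0$. There we have
$$
J_{l,k}(x)\ge\inf_{y\ge x_0}\frac{i_l(y)}{i_0(y)}\int_1^\infty\rho^ke^{-\rho^2/2}i_0(x\rho)\,d\rho .
$$
The infimum is positive. Since $i_0$ is increasing, the integral is at least a fixed fraction of $J_{0,k}(x)$. ∎

Subtracting a small multiple of $D_{j,h}$ where $q>\kappa_j$ thus lowers the MSE, except possibly near $\mu=0$ or $\lambda=0$. The next lemma covers these two edges with a linear term.

**Lemma 3.2.** *Let $q\in L^2(\nu)$ and $0<w<v_*(q)$. Suppose that a bounded function $d$, vanishing outside $(0,w)$, satisfies*
$$
\int q(v)d(v)M(tv)\,\nu(dv)\ge0\ \text{ for all }t\ge0,\qquad \int\{q(v)-(N-2)\}d(v)\,\nu(dv)>0. \tag{3.6}
$$
*Then some estimator has a strictly smaller MSE than $\hat\beta_q$ at every parameter value.*

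**Proof.** Since $\kappa_j\to1$, we can choose an odd $j$, a number $\eta>0$ and a set $H\subset(w,1)$ of positive measure on which $q$ is bounded and $q\ge\kappa_j+\eta$. Let $h$ be the indicator of $H$. Put $d_1=d+\epsilon_1h$, with $\epsilon_1>0$ so small that $d_1$ still satisfies the second inequality of (3.6). Consider
$$
\hat\beta_q-\epsilon D,\qquad D=\hat\beta_{d_1}+LD_{j,h}, \tag{3.7}
$$
for positive constants $\epsilon$ and $L$. This estimator is scale equivariant and odd in $Z$, so we may take $\sigma=\tau=1$ and $\beta\ge0$. Below, $C$ and the $c_i$ are positive constants free of the parameters.

Put $\omega=E\langle h\rangle_K>0$ and $\Omega=(p+\mu^2)\omega$. If $g\in L^1(\nu)$ vanishes outside $(0,w)$, then comparison of $v^k$ with $w^k$ shows that $\langle|g|\rangle_k\le C\langle h\rangle_k$ for all $k$. Hence the functions (2.6) for the pair $(q,d_1)$ satisfy $|B|\le C\omega$. By (2.4) and (3.6), they also satisfy $A\ge\epsilon_1\omega$ and $B(0)>0$. Since $B$ and $\omega$ are continuous in $\lambda$, there are $\mu_0,\lambda_0>0$ such that
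$$
E[(\hat\beta_q-\beta)\hat\beta_{d_1}]\ge\begin{cases}c_1\Omega&\text{if }\mu\le\mu_0\text{ or }\lambda\le\lambda_0,\\-C\Omega&\text{otherwise.}\end{cases}
$$

Lemma 3.1 (i) gives
$$
E[(\hat\beta_q-\beta)D_{j,h}]\ge E[\hat\beta^PD_{j,(q-\kappa_j)h}]\ge\eta E[\hat\beta^PD_{j,h}]\ge0 .
$$
By Lemma 3.1 (ii), the left side is at least $c_2\Omega$ when $\mu\ge\mu_0$ and $\lambda\ge\lambda_0$. For large $L$ we therefore have $E[(\hat\beta_q-\beta)D]\ge c_1\Omega$ everywhere.

Finally, $D^2\le C\|Z\|^2\{d^2(V)+h(V)\}V/R^2$, so $E[D^2]\le C\Omega$. The MSE of (3.7) minus that of $\hat\beta_q$ is thus at most $(C\epsilon^2-2c_1\epsilon)\Omega$, which is negative for small $\epsilon$. ∎

### 3.2 A necessary condition and some examples

**Theorem 3.1.** *If $\hat\beta_q$ is admissible and $v_*(q)>0$, then there is a finite measure $\pi$ on $[0,\infty)$ such that $q=q_\pi>0$ almost everywhere on $(0,v_*(q))$.*

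**Proof.** We have $q\in L^2(\nu)$, since otherwise the zero estimator dominates $\hat\beta_q$. Fix $0<w<v_*(q)$. Let $\mathcal C$ be the closed convex cone in $L^1((0,w),\nu)$ generated by the functions $q(v)M(tv)$, $t\ge0$. If $N-2-q$ were outside $\mathcal C$, the Hahn–Banach theorem would give a bounded $d$ satisfying (3.6), which Lemma 3.2 rules out.

Hence there are finite measures $\pi_l$ such that
$$
q(v)\int M(tv)\,\pi_l(dt)\to N-2-q(v)\qquad(l\to\infty)
$$
for all $v$ in a set $G$ of full measure in $(0,w)$. This forces $q\ne0$ on $G$, so the integrals converge there to $(N-2)/q(v)-1$.

Since $M\ge1$ and $M(x)\to\infty$, the $\pi_l$ have bounded mass and are tight. Let $\pi$ be a weak limit of a subsequence. For $v\in G$, choose $v'\in G$ with $v'>v$. The integrals at $v'$ are bounded, and $M(tv)/M(tv')\to0$ as $t\to\infty$. So $M(tv)$ is uniformly integrable under the $\pi_l$, and $q(v)=q_\pi(v)$.

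By Tonelli's theorem, $1/q_\pi$ is a power series in $v$ with nonnegative coefficients. These are determined by its values on $G$, so the function $q_\pi$ does not depend on $w$. Now let $w\uparrow v_*(q)$. ∎

**Example 3.1.** For $\hat\beta^{(c)}$ with $c<1$, we have $v_*(q)=1$ and $1/q(v)=c+(1-c)v$. The square root of this function is strictly concave near one. By Theorem 3.1 and Lemma 2.2, $\hat\beta^{(c)}$ is inadmissible. □

**Example 3.2.** The LS, Stefanski and bias-reduced estimators in Tsukuma (2018) have $vq(v)=1+\sum_{l=1}^\ell g_l\{(1-v)/v\}^l$ with $g_l\ge0$. The Guo–Ghosh estimator considered there has $1/q(v)=v-(p-2)(1-v)/(m+2)$ near $v=1$.

In each case $v_*(q)=1$, and $1/q$ agrees near one with a rational function that is nonpositive at zero. The power series $1/q_\pi$ is positive at zero, so the identity theorem excludes $q=q_\pi$. All these estimators are therefore inadmissible, and they remain so however $q$ is changed away from $v=1$. In particular, their truncated versions are inadmissible. □

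## 4 Admissibility

### 4.1 The converse and the characterization

The next proof uses the method of Blyth (1951) on the two edges met in Lemma 3.2. A related passage to the limit $\xi\to0$ in a risk inequality appears in Andrews and Mikusheva (2026, Theorem 2). The removal of nuisance means by normal priors of complementary variance is in the spirit of Kiefer and Schwartz (1965).

**Theorem 4.1.** *If $\int M(t)\,\pi(dt)<\infty$, then $\hat\beta=\hat\beta_{q_\pi}$ is admissible.*

**Proof.** Suppose that the MSE of $\hat\beta+D$ nowhere exceeds that of $\hat\beta$. Then $E[D^2]<\infty$ and
$$
E[D^2+2D(\hat\beta-\beta)]\le0 \tag{4.1}
$$
at every parameter value. We show that $D=0$ almost everywhere.

Let $E_{x,\xi}$ denote expectation when $(U,S)$ follows (2.1) with $\sigma^2=1/(1+x)$, and $(Z_0,U_0,Z)$ is an independent standard normal vector. Since $q_\pi\le N-2$, we have $E_{x,\xi}[\hat\beta^2]\le C(1+x)$.

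*Step 1: the edge $\beta=0$.* Let $x>0$. Take $\beta=\alpha=0$ and $\tau=1$ in (4.1), and average over $\theta\sim\mathcal N(0,1-\sigma^2)$. This gives $E_{x,\xi}[(\hat\beta+D)^2]\le E_{x,\xi}[\hat\beta^2]$, which extends to $\xi=0$ by Fatou's lemma. Thus, for all $\xi$,
$$
E_{x,\xi}[D^2+2D\hat\beta]\le0,\qquad E_{x,\xi}[D^2]\le C(1+x). \tag{4.2}
$$

*Step 2: the edge $\xi=0$.* Fix $\sigma$, $\tau$, $\theta$, the mean $\alpha'$ of $Z_0$ and the mean $\zeta\ne0$ of $Z$. Let $E_0$ refer to these values with $U$ centred at zero, and put $Y=\zeta^tU/\sigma^2$. Adding (4.1) at $(\beta,\xi)=\pm(1/s,s\zeta)$, where $0<s\le1$, gives
$$
E_0\big[(D^2+2D\hat\beta)\cosh(sY)-2D\sinh(sY)/s\big]\le0 .
$$
Finiteness of the MSEs at $s=1$ shows that $(1+D^2+\hat\beta^2)\cosh Y$ is integrable. By dominated convergence as $s\to0$,
$$
E_0[D^2+2D(\hat\beta-Y)]\le0 .
$$
Now take $\tau^2=\sigma^2=1/(1+x)$. Average over independent $\mathcal N(0,1-\sigma^2)$ values of $\alpha'$, $\theta$ and the coordinates of $\zeta$. This is justified by the bound $E_0[D^2]\le4E_0[(\hat\beta-Y)^2]$. The conditional mean of $\zeta/\sigma^2$ given the data is $xZ$, so
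$$
E_{x,0}[D^2+2D(\hat\beta-xU^tZ)]\le0. \tag{4.3}
$$

*Step 3: mixing.* In (4.2), let $\xi$ be uniform on the sphere of radius $\sqrt{2tx}/(1+x)$. The resulting density with respect to the law underlying $E_{0,0}$ is
$$
(1+x)^{N/2}e^{-tx/(1+x)}e^{-xR^2/2}\sum_{k=0}^\infty\frac{(txR^2V/2)^k}{(b)_k\,k!}.
$$
Multiply this averaged inequality by $e^{tx/(1+x)}$, integrate it against $\pi(dt)$, and add (4.3). Then integrate against $(1+x)^{-N/2}x^{a-\epsilon-1}dx$ on $(0,\infty)$, where $0<\epsilon<1$. All terms are absolutely integrable, by the bound in (4.2) and because
$$
\int e^t\,\pi(dt)\le\int M(t)\,\pi(dt)<\infty,\qquad\int_0^\infty(1+x)^{-a}x^{a-\epsilon-1}dx<\infty .
$$

Let $M_\epsilon$ be $M$ with $a$ replaced by $a-\epsilon$. Put $F_\epsilon(v)=1+\int M_\epsilon(tv)\,\pi(dt)$ and $q_\epsilon=2(a-\epsilon)/F_\epsilon$, so that $q_0=q_\pi$. Evaluating the gamma integrals in $x$, we obtain
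$$
E_{0,0}\Big[R^{2\epsilon-2a}F_\epsilon(V)\big\{D^2+2D\,(q_0-q_\epsilon)(V)\,\hat\beta^P\big\}\Big]\le0 .
$$
Under $E_{0,0}$, the variables $R$ and $V$ are independent, and $(\hat\beta^P)^2$ has conditional mean $V/R^2$ given $(U,S)$. Since $1\le F_\epsilon\le F_0(1)$, the Cauchy–Schwarz inequality gives
$$
E_{0,0}[R^{2\epsilon-2a}D^2]\le4F_0(1)\,E_{0,0}[R^{2\epsilon-N}]\int_0^1(q_0-q_\epsilon)^2f\,dv. \tag{4.4}
$$

*Step 4: the limit.* We have $E_{0,0}[R^{2\epsilon-N}]=2^{\epsilon-N/2}\Gamma(\epsilon)/\Gamma(N/2)=O(1/\epsilon)$. Since $a\ge1$,
$$
0\le\Big\{1-\frac{(a-\epsilon)_k}{(a)_k}\Big\}v^k\le\epsilon\sum_{l=1}^k\frac{v^l}{l}\le\epsilon\,|\log(1-v)| .
$$
Hence $|q_0-q_\epsilon|\le2\epsilon+2a(F_0-F_\epsilon)\le C\epsilon\{1+|\log(1-v)|\}$. The right side of (4.4) is therefore $O(\epsilon)$, and Fatou's lemma gives $D=0$ almost everywhere. ∎

**Theorem 4.2.** *Suppose that $v_*(q)=1$. Then $\hat\beta_q$ is admissible if and only if, for some finite measure $\pi$ on $[0,\infty)$,*
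$$
\hat\beta_q=\frac{p+m-2}{1+\int M(tV)\,\pi(dt)}\cdot\frac{U^tZ}{\|U\|^2+S}\qquad\text{almost surely.}
$$

**Proof.** Necessity is Theorem 3.1. Conversely, if $q=q_\pi$ and $v_*(q)=1$, then $\int M(tv)\,\pi(dt)<N-3$ for $v$ arbitrarily near one. Monotone convergence gives $\int M(t)\,\pi(dt)\le N-3$, and Theorem 4.1 applies. ∎

### 4.2 The weight of the within-unit sum of squares

**Theorem 4.3.** *Let $\hat\beta^{(c)}=U^tZ/(\|U\|^2+cS)$, where $c$ is real.*

(i) *It is admissible if and only if $c\ge1$.*

(ii) *It is undominated within the class (2.2) if and only if $c\ge1/(p+m-2)$.*

**Proof.** (i) Example 3.1 covers $c<1$. For $c\ge1$ we construct a proper prior whose posterior mean is $\hat\beta^{(c)}$. As in Appendix B of Tsukuma (2018), the prior for $\xi$ is normal, and that for $\beta$ cancels a normalizing factor of the likelihood.

For real $y$, define $x=x(y)\ge0$ by
$$
y^2=1+x-(1+cx/2)^{1/c}.
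$$
The right side has derivative $\rho=1-\frac12(1+cx/2)^{1/c-1}\in[\frac12,1)$. Hence $x(y)$ is smooth, $x\ge y^2$ and $x'(y)=2y/\rho$. Given $y$, set
$$
\beta=y/\rho,\qquad\sigma^2=(2+cx)^{-1},\qquad s^2=(1+cx/2)^{-1/c},\qquad\tau^2=1-y^2\sigma^2/\rho .
$$
Then $\sigma^2=(1-\rho)s^2$. Also $\rho/\sigma^2=1+(c-1)x+y^2>y^2$, so $0<\tau^2\le1$.

Given $y$, take independently
$$
\xi\sim\mathcal N_p(0,\rho s^2I_p),\qquad\theta\sim\mathcal N(0,1-\sigma^2),\qquad\alpha+\beta\theta\sim\mathcal N(0,2-\tau^2).
$$
Give $y$ a density proportional to $s^p\sigma^m=O(|y|^{-m-p/c})$. Since $|\beta|\le2|y|$ and $m\ge3$, the prior is proper and $\beta$ has a finite second moment.

Given $y$, the pair $(Z_0,U_0)$ is independent of $(Z,U,S)$ and has a law free of $y$. Moreover, $U\sim\mathcal N_p(0,s^2I_p)$ and $Z\mid U\sim\mathcal N_p(yU,I_p)$. The posterior density of $y$ is therefore proportional to
$$
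\exp\{yU^tZ-x(y)(\|U\|^2+cS)/2\}.
$$
Its derivative integrates to zero, and $x'(y)/2=\beta$. So the posterior mean of $\beta$ is $\hat\beta^{(c)}$. This is the unique Bayes estimator up to null sets, which are the same for all parameter values. Its Bayes risk is finite, so it is admissible.

(ii) If the MSE is infinite, as it is for $c<0$, the zero estimator dominates. If it is finite and $0\le c<1/(N-2)$, then $q>N-2$ near zero. Replacing $q$ by $\min(q,N-2)$ then lowers the MSE (Tsukuma (2018), Example 4.4).

By (i), it remains to treat $1/(N-2)\le c<1$. Suppose that $\hat\beta_{q-d}$ is nowhere worse than $\hat\beta_q=\hat\beta^{(c)}$. Then $d\in L^2(\nu)$, and $2(A+\mu^2B)\ge E[\hat\beta_d^2]$ in the notation of Lemma 2.1. Taking $\mu=0$ and $\mu\to\infty$ gives
$$
2A(\lambda)\ge E\langle d^2\rangle_K,\qquad B(\lambda)\ge0. \tag{4.5}
$$
Put $x_k=\langle qd\rangle_k$. Since $d=\{c+(1-c)v\}qd$,
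$$
(N+2k-2)\langle d\rangle_k=c(N+2k-2)x_k+(1-c)(p+2k)x_{k+1}.
$$
Together with $A'=E[x_{K+1}-x_K]$, this gives
$$
B=-(1-c)(A'+bG)-\tfrac12\{c(N-2)-1\}G,
$$
where
$$
G(\lambda)=E\Big[\frac{x_K}{b+K}\Big]=e^{-\lambda}\lambda^{-b}\int_0^\lambda t^{b-1}e^tA(t)\,dt\ge0 .
$$
Hence $\{\lambda^b(A-bG)\}'=\lambda^b(A'+bG)\le0$, and so $A\le bG$. It follows that $(e^\lambda G)'=e^\lambda(A-bG)/\lambda\le0$, and therefore $e^\lambda A\le bG(0)$.

By (2.4) and (4.5), $\int d^2(v)M(\lambda v)\,\nu(dv)$ is then bounded as $\lambda\to\infty$. This forces $d=0$ almost everywhere. ∎

## 5 Consistency and bias of admissible estimators

First let $n\to\infty$ with $r$ fixed. Call a sequence of estimators *consistent at* $\varrho>0$ if it converges in probability to $\beta$ for some fixed $\beta\ne0$, $\sigma$ and $\tau$, and some sequence $\xi$ with $\|\xi\|^2/(p\sigma^2)\to\varrho$. The method of moments estimator is consistent at every $\varrho$.

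**Theorem 5.1.** *A sequence of admissible estimators of the form (2.2) is consistent at no more than two values of $\varrho$. Any two prescribed values can be attained.*

**Proof.** By Chebyshev's inequality, $V\to v=(\varrho+1)/(\varrho+r)$ and $\hat\beta^P\to\beta g(v)$ in probability, where
$$
g(v)=\frac{rv-1}{r-1}\in(0,1).
$$
Thus $\hat\beta_{q_n}$ is consistent at $\varrho$ exactly when $q_n(V)\to1/g(v)>1$ in probability along some such sequence $\xi$.

Suppose that this holds at three points $v_1<v_2<v_3$. Since $V$ has a density, Theorem 3.1 provides, for large $n$, measures $\pi_n$ and points $v_{n,i}<v_*(q_n)$ such that
$$
v_{n,i}\to v_i,\qquad\phi_n(v_{n,i})\to g(v_i),\qquad\text{where }\phi_n=1/q_{\pi_n}.
$$
By Lemma 2.2, $(b+1)(\phi_n^{1/(b+1)}-1)$ is convex on $(0,v_*(q_n))$. Since $b\to\infty$, its value at $v_{n,i}$ tends to $\log g(v_i)$. This contradicts the strict concavity of $\log g$.

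For two points $v_1<v_2$, choose $w,t>0$ with $we^{rtv_i}=g(v_i)$. Let $\pi_n$ put mass $(N-2)w$ at $t$. The resulting estimators are admissible by Theorem 4.1. Since $(a)_k/(b)_k\le(a/b)^k$ and $(a)_k/(b)_k\to r^k$, we have $1/q_{\pi_n}(v)\to we^{rtv}$ uniformly on $[0,1]$. This gives consistency at both points. ∎

Now fix $n$ and $r$, and let $\lambda\to\infty$. By (2.5), the relative bias of $\hat\beta_q$ is $Q_\lambda(q)-1$. For the $\ell$-th correction of Tsukuma (2018, Lemmas 3.1 and 3.2), where $0\le\ell<(p-2)/2$, it equals
$$
-E\Big[\prod_{l=1}^{\ell+1}\frac{p-2l}{p+2K-2l}\Big],
$$
which has order $\lambda^{-\ell-1}$. The order reached at $\ell=1$ is the best that an admissible member of (2.2) can have.

**Theorem 5.2.** (i) *Every admissible $\hat\beta_q$ satisfies*
$$
\liminf_{\lambda\to\infty}\lambda^2|Q_\lambda(q)-1|\ge\frac{a^2(m-2)}{4m}>0 .
$$

(ii) *Let $t>0$ solve $tM'(t)/M(t)=(N-2)^2/\{m(N-3)\}$. Then*
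$$
\frac{N-2}{1+(N-3)M(tV)/M(t)}\,\hat\beta^P
$$
*is admissible and has relative bias $O(\lambda^{-2})$.*

**Proof.** The functional $Q_\lambda$ is linear and positive. If $h\in L^1(\nu)$ vanishes near one, then $\langle h\rangle_k$ decays geometrically, and $Q_\lambda(h)$ is exponentially small. Writing $u=1-v$, we obtain from (2.5) and the beta integral
$$
Q_\lambda(u^l)=\lambda\,(m/2)_l\,E\Big[\frac1{(a+1+K)_{l+1}}\Big]=\frac{(m/2)_l}{l!}\,\lambda\int_0^1y^l(1-y)^ae^{-\lambda y}dy .
$$
Hence, if $h=1+h_1u+h_2u^2+O(u^3)$ near $u=0$, then
$$
Q_\lambda(h)=1+\frac{mh_1/2-a}{\lambda}+\frac{a(a-1)-amh_1+m(m+2)h_2/4}{\lambda^2}+O(\lambda^{-3}). \tag{5.1}
$$
The term of order $1/\lambda$ vanishes when $h_1$ equals $h_*=2a/m$.

(i) If $v_*(q)<1$, then $q\le1$ almost everywhere near one, and $Q_\lambda(q)\le1-a/\lambda+O(\lambda^{-2})$. The lower limit is then infinite.

Otherwise we may take $q=q_\pi$. The function $\phi=1/q$ is increasing and convex, with $\phi(1)\le1$. If $\phi(1)<1$ or $\phi'(1-)>h_*$, then $q\ge2-\phi\ge1+h_1u$ near one for some $h_1>h_*$. By (5.1), the lower limit is again infinite.

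In the remaining case, $\phi(1)=1$ and $\phi'(1-)\le h_*$. Since $\sqrt\phi$ is convex by Lemma 2.2, we have $\sqrt\phi\ge1-h_*u/2$. Thus $q\le1+h_*u+\frac34h_*^2u^2+O(u^3)$ near one. From (5.1) and $a\le m$,
$$
\limsup_{\lambda\to\infty}\lambda^2\{Q_\lambda(q)-1\}\le a^2\Big\{\frac34\Big(1+\frac2m\Big)-1-\frac1a\Big\}\le-\frac{a^2(m-2)}{4m}.
$$

(ii) A solution $t$ exists because $tM'(t)/M(t)$ is continuous, vanishes at zero and tends to infinity. The multiplier of $\hat\beta^P$ is $q_\pi$ for a point mass $\pi$, so Theorem 4.1 gives admissibility. It is smooth, with $q_\pi(1)=1$ and $q_\pi'(1)=-h_*$, so (5.1) gives the order of the bias. ∎

## 6 Remarks

We close with three comments on the scope of the results.

(i) Admissibility and consistency are compatible outside the class (2.2). Clip the method of moments estimator at $\pm\log n$. Chebyshev's inequality shows that its MSE tends to zero for every $\varrho>0$. We now use the projection argument of Andrews and Mikusheva (2026, Theorem 3). The estimators that are nowhere worse form a convex set, which by Fatou's lemma is closed in $L^2$ at any fixed parameter value. Its unique element of least MSE at that value is admissible. These elements are consistent at every $\varrho$, so Theorem 5.1, applied along subsequences, places them outside (2.2) for all large $n$.

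(ii) Theorem 4.2 is a complete characterization when $v_*(q)=1$. For $v_*(q)<1$, Theorem 3.1 gives a necessary condition and Theorems 4.1 and 4.3 give admissible examples, but we have no full description. Such estimators are at least as attenuated as $\hat\beta^P$ when $V$ is near one. Theorems 4.3, 5.1 and 5.2 need no assumption on $v_*(q)$.

(iii) The constants in the dominating estimator (3.7) are not explicit, and we make no claim that the gain is large. Nor is admissibility a reason to prefer the pooled estimator in practice. The results show that a slope estimator which is both admissible and consistent at every $\varrho$ must give up linearity in the responses or equivariance.

## References

Andrews, I. and Mikusheva, A. (2026). AI in econometric theory: An example. arXiv:2610.35831.

Berger, J. O., Berliner, L. M. and Zaman, A. (1982). General admissibility and inadmissibility results for estimation in a control problem. *Ann. Statist.*, **10**, 838–856.

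Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, **22**, 22–42.

Fuller, W. A. (1987). *Measurement Error Models*. Wiley, New York.

Hoadley, B. (1970). A Bayesian look at inverse linear regression. *J. Amer. Statist. Assoc.*, **65**, 356–369.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.*, **36**, 747–770.

Kubokawa, T. and Robert, C. P. (1994). New perspectives on linear calibration. *J. Multivariate Anal.*, **51**, 178–200.

Müller, C. (1966). *Spherical Harmonics*. Lecture Notes in Mathematics 17, Springer, Berlin.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W. (eds.) (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Tsukuma, H. (2018). Estimation in a simple linear regression model with measurement error. arXiv:1804.03029. Published in *Jpn. J. Stat. Data Sci.* (2019) as "Exact finite-sample bias and MSE reduction in a simple linear regression model with measurement error". Statement numbers refer to the arXiv version.

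Zaman, A. (1981). A complete class theorem for the control problem and further results on admissibility and inadmissibility. *Ann. Statist.*, **9**, 812–821.
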